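# Minimax Compressive Covariance Sensing via Noisy Quadratic Sampling: A Phase Transition in the Oracle Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a $d\times d$ covariance matrix with $s$ nonzero entries from $m$ quadratic measurements, at noise level $\sigma$, of the sample covariance of $n$ observations. We show that the problem has a threshold at $m_\star=nd+n^2\sigma^2/d$. Below it, the oracle squared Frobenius error is of order $s/n+s(\sigma^2+d^2/n)/m$. Multistage convex relaxation attains this rate once $m\gtrsim s\log(ed^2/s)$, with no sparse eigenvalue assumption. Above the threshold, a new polynomial-time estimator attains $s/n$, the oracle rate for uncompressed and noiseless data. This improves on least squares with known support by a factor that can be as large as $d/n$. For Gaussian data and sensing vectors, we prove lower bounds that match both rates up to constants, and we determine the corresponding minimax risks for unknown support.**

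***Index Terms*—Covariance sketching, quadratic measurements, sparsity, majorization-minimization, minimax risk, phase transition.**

## I. Introduction

Most second-order methods in signal processing start from a covariance matrix, and in high dimensions its estimation requires structure. Suppose the covariance matrix $\Sigma^*\in\mathbb R^{d\times d}$ has at most $s$ nonzero entries. Given the sample covariance matrix (SCM) of $n$ observations, thresholding has squared Frobenius error of order $s\log d/n$ [2]. When the nonzero entries are large, nonconvex penalties reduce this to the oracle rate $s/n$ [3].

In compressive covariance sensing, only $m$ quadratic forms of the SCM are recorded. Chen, Chi and Goldsmith [4] recover a sparse matrix from $O(s\log(d^2/s))$ such measurements. Their error bound is proportional to the mean absolute residual, so it does not decrease with $m$. A precise analysis of the Lasso, for measurements of $\Sigma^*$ itself, is given in [5]. Related work treats low-rank matrices [6], sparse precision matrices [7], and projections that are redrawn for every observation [8]. Recovery of a Wishart matrix when $m\asymp d^2$ is studied in [9], [10].

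The closest work is that of Wang and Zhao [1], who minimize a nonconvex penalized least-squares loss by majorization-minimization (MM). Their Theorem 12 assumes a sparse eigenvalue condition, a minimum signal strength, and order $s\log^{3/2}d$ measurements. It states that the iterates contract to the error level of least squares with known support. Their Corollary 15 evaluates the squared error as $s/(mn)$, but no estimator can attain that value (Remark 11). The correct rate, and whether least squares attains it, therefore remained open.

### A. Contributions

We answer three questions.

(a) *What does the method of [1] achieve?* We prove contraction to the squared error $s/n+s(\sigma^2+d^2/n)/m$ when $m\gtrsim s\log(ed^2/s)$. No sparse eigenvalue condition is assumed, and weak entries are allowed at an explicit cost.

(b) *Can the least-squares oracle be beaten?* Yes. For $m\gtrsim m_\star$, a different loss gives contraction to $s/n$. When $\sigma=0$, this rate also follows from [3] and the exact low-rank recovery in [4, Theorem 1]. With noise, the Frobenius bounds of [4], [6] do not suffice. We instead reconstruct every entry of the SCM to within its sampling error.

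(c) *Can any estimator do better?* Not in the Gaussian model. Outside a constant-factor window around $m_\star$, we prove matching lower bounds with no logarithmic gap. Up to truncation at the trivial error $d$, the minimax risk drops by a factor of order $d/n$ across this window when $n\ll d$.

Several of our tools come from earlier work. The multistage argument follows [11], [12], [1], and concave penalties at levels below the universal threshold appear in [13]. Differencing measurements is from [4]. The reconstruction combines the Nyström formula [14] with Stefanski's use of imaginary noise to cancel bias [15]. The lower bound extends the second-moment approach of [16] to growing rank, and converts Fisher information to mutual information as in [17].

### B. Organization

Section II gives the model and the estimators, and Section III the algorithms. Section IV states the guarantees. Sections V and VI discuss limitations and conclude. The proofs are in the appendices.

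### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_{\max}$ for entrywise norms. For a random scalar, vector or matrix, $\|V\|_{L_p}=(\mathbb E\|V\|^p)^{1/p}$. Absolute values and positive parts of matrices are entrywise. The matrix $B_{\mathcal S}$ agrees with $B$ on the index set $\mathcal S$ and vanishes on its complement $\bar{\mathcal S}$.

Throughout, $d\le s\le d^2$ and $L=\log(ed^2/s)$, so that $d\log d\le sL\le d^2$. Constants depend only on the parameters $K_0,\mu_4,\kappa$ below. The constants $c,C$ may change from line to line. The constant $C_0$ is fixed and sufficiently large, and $c_0$ is fixed and sufficiently small.

## II. Preliminaries

### A. The Measurement Model

Let $x_1,\dots,x_n$ be i.i.d. with mean zero and covariance $\Sigma^*$, and let $S=n^{-1}\sum_jx_jx_j^\top$. We observe the vectors $a_i$ and
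$$y_i=a_i^\top Sa_i+\eta_i,\qquad i=1,\dots,m.$$

**Assumption 1.** *The data, sensing vectors and noise are independent. The entries of the $a_i$ are i.i.d. with mean $0$, variance $1$, fourth moment $\mu_4>1$ and sub-Gaussian norm at most $K_0$. The $\eta_i$ are i.i.d. and centered, with $\|\eta_i\|_{L_q}\le\sigma q$ for all $q\ge1$.*

The effective noise level and the threshold are
$$\nu^2=\sigma^2+\frac{d^2}{n},\qquad m_\star=\frac{n^2\nu^2}{d}=nd+\frac{n^2\sigma^2}{d}.$$

### B. Proposed Estimator

We consider
$$\min_{\Sigma\succ0}\ f(\Sigma)+\sum_{j,l}p_\lambda(|\Sigma_{jl}|),\qquad f(\Sigma)=\ell(\Sigma)-\tau\log\det\Sigma,$$
where $\ell$ is one of
$$\ell_1(\Sigma)=\frac1{2m}\sum_{i=1}^m(y_i-a_i^\top\Sigma a_i)^2,\qquad \ell_2(\Sigma)=\frac12\|\Sigma-\widehat S\|_F^2 .$$
The first is the loss of [1]. In the second, $\widehat S$ is the output of Algorithm 1.

**Assumption 2.** *The derivative $p'_\lambda:[0,\infty)\to[0,\lambda]$ is nonincreasing. It satisfies $p'_\lambda(0)=\lambda$, $p'_\lambda(\alpha_0\lambda)\ge\lambda/2$ and $p'_\lambda(\alpha_1\lambda)=0$, where $\alpha_1\ge\alpha_0\ge C_0$.*

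The SCAD and MCP penalties with a large constant shape parameter satisfy this assumption.

## III. Optimization Algorithm

### A. Reconstruction of the SCM

When $n\ll d$, the SCM has rank $n$. For any $d\times n$ matrix $U$ with $U^\top SU$ invertible,
$$S=SU(U^\top SU)^{-1}U^\top S. \tag{1}$$
We choose $U$ and estimate the three factors from separate measurements. Inverting a noisy middle factor creates a bias. We cancel its leading term with weights satisfying $\mathbb Ew=1$ and $\mathbb Ew^2=0$.

Let $\mathcal D$ divide the off-diagonal entries of a matrix by $2$ and the diagonal entries by $\mu_4-1$. The constant $\kappa$ is the eigenvalue bound in Assumption 3.

**Algorithm 1: Debiased Nyström reconstruction.**

1. Set $M=\lfloor m/8\rfloor$, $\gamma=n/(2\kappa d)$ and $J=\lceil16\kappa^2\log d\rceil$. For $i\le4M$, put $\xi_i=y_{2i-1}-y_{2i}$ and $Z_i=\xi_i\mathcal D(a_{2i-1}a_{2i-1}^\top)$. Split these indices into groups $I_1,\dots,I_4$ of size $M$.
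2. Let $U$ contain $n$ leading orthonormal eigenvectors of $M^{-1}\sum_{I_1}Z_i\mathbf 1\{|\xi_i|\le\nu\sqrt{M/d}\}$.
3. Draw independent $w_i$ uniformly from $\{1+\mathrm i,1-\mathrm i\}$, and set
$$\widehat R=\frac1M\sum_{I_2}w_i(I-\gamma U^\top Z_iU),\qquad \Gamma=\gamma\operatorname{Re}\sum_{j=0}^J\widehat R^{\,j}.$$
4. With $\bar Z_k=M^{-1}\sum_{I_k}Z_i$, output the symmetric part $\widehat S$ of $\bar Z_3U\Gamma U^\top\bar Z_4$.

### B. Multistage Convex Relaxation

**Algorithm 2: MM iteration, as in [1].** Start from $\widetilde\Sigma^{(0)}=I$. For $k=1,\dots,K$, set $\Lambda_{jl}=p'_\lambda(|\widetilde\Sigma^{(k-1)}_{jl}|)$. Then find $\widetilde\Sigma^{(k)}\succ0$ such that
$$\|\nabla f(\widetilde\Sigma^{(k)})+\Lambda\odot\Xi\|_{\max}\le\varepsilon\quad\text{for some }\Xi\in\partial\|\widetilde\Sigma^{(k)}\|_1, \tag{2}$$
where $\odot$ is the entrywise product.

Condition (2) is approximate optimality for the convex objective $f(\Sigma)+\|\Lambda\odot\Sigma\|_1$. For $\tau>0$ a minimizer exists if $\ell=\ell_2$, and also if $\ell=\ell_1$ and the $a_i$ span $\mathbb R^d$. Any convex solver may be used.

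## IV. Statistical Theory

### A. Assumptions

**Assumption 3.** *We have $d\ge C_0$ and $n\ge C_0\log d$. The $x_j$ have sub-Gaussian norm at most $K_0$. The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge2$, and its support $\mathcal S$ has at most $s$ elements.*

The next assumption holds for Gaussian data and is needed only for $\ell_2$.

**Assumption 4.** *The vector $(\Sigma^*)^{-1/2}x_j$ has independent coordinates.*

### B. Statistical Guarantees and Consequences

**Proposition 5 (Entrywise reconstruction).** *Let Assumptions 1, 3 and 4 hold, with $n\le c_0d$ and $m\ge C_0m_\star$. There is an event $\mathcal G$ of probability at least $1-1/d$ such that, for all $j,l$ and $2\le p\le8\log d$,*
$$\|(\widehat S-S)_{jl}\mathbf 1_{\mathcal G}\|_{L_p}\le C\sqrt{\frac{m_\star}{m}\cdot\frac pn}+\frac Cd .$$

Write $e_k=\|\widetilde\Sigma^{(k)}-\Sigma^*\|_F$. Let $s_w$ be the number of weak entries, meaning those with $0<|\Sigma^*_{jl}|<(\alpha_0+\alpha_1)\lambda$.

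**Theorem 6 (Contraction property).** *Let Assumptions 1–3 hold, and consider either of two cases:*

*(a) $\ell=\ell_1$, $m\ge C_0sL$, and $v=1/n+\nu^2/m$;*

*(b) $\ell=\ell_2$, Assumption 4 holds, $n\le c_0d$, $m\ge C_0m_\star$, and $v=1/n$.*

*Let $1\le t\le\log d$, $\lambda\ge C_0\sqrt{v(L+t)}$, $0<\tau\le\sqrt v$ and $\varepsilon\le\sqrt v$. With probability at least $1-4e^{-t}$, every sequence satisfying (2) obeys $e_k\le C\lambda\sqrt s$ for all $k\ge1$, and*
$$e_k\le\underbrace{C\sqrt{svt}}_{\text{oracle rate}}+\underbrace{C\lambda\sqrt{s_w}}_{\text{weak entries}}+\underbrace{\tfrac13e_{k-1}}_{\text{contraction}}. \tag{3}$$

Iterating (3) from $e_1\le C\lambda\sqrt s$ gives the following.

**Corollary 7.** *In Theorem 6, take $\lambda=C_0\sqrt{v(L+t)}$ and $K\ge1+\log L$. With the same probability, $e_K^2\le Cv(st+s_wL)$.*

*Remark 8.* Case (b) can beat least squares with known support. Let $|\mathcal S|=s$ and $\eta_i\sim N(0,\sigma^2)$. Least squares on $\mathcal S$ has $k\ge s/2$ parameters, and its Gram matrix $G$ in an orthonormal basis satisfies $\mathbb E\operatorname{tr}G\le Cmk$. Its mean squared error is therefore at least
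$$\sigma^2\,\mathbb E\operatorname{tr}G^{-1}\ge\sigma^2k^2/\mathbb E\operatorname{tr}G\ge cs\sigma^2/m.$$
For $\sigma^2\ge d^2/n$ and $m\asymp m_\star$, this exceeds $s/n$ by a factor of order $d/n$. The squared oracle term of [1, Theorem 12] also has expectation at least $s\sigma^2/m$.

### C. Minimax Optimality

**Definition 9.** Let $x_j\sim N(0,\Sigma^*)$ and $a_i\sim N(0,I)$. For a class $\Theta$, let $\mathfrak R(\Theta)$ be the infimum of all $r$ for which some estimator satisfies
$$\mathbb P(\|\widehat\Sigma-\Sigma^*\|_F^2>r)\le1/4$$
for every $\Sigma^*\in\Theta$ and every noise law in Assumption 1. The *minimax risk* $\mathfrak R$ corresponds to all matrices allowed by Assumption 3. The *oracle risk* $\mathfrak R^O$ is the largest risk of a subclass whose supports lie in one given set of at most $s$ entries.

**Theorem 10 (Phase transition).** *Let $d\ge C_0$, $n\ge C_0\log d$, $2d\le s\le d^2$, $m\ge C_0sL$ and $\sigma\ge0$. Then*
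$$\mathfrak R\asymp\min\{d,\ sLv_\star\},\qquad \mathfrak R^O\asymp\min\{d,\ sv_\star\},$$
*where*
$$v_\star=\begin{cases}\dfrac1n+\dfrac{d^2}{mn}+\dfrac{\sigma^2}{m},& m\le c_0m_\star,\\[2mm] \dfrac1n,& m\ge C_0m_\star.\end{cases}$$

For example, take $s=2d$, $n=d^{2/3}$ and $\sigma^2=d^{4/3}$. Then $m_\star=2d^{5/3}$, and a constant-factor increase in $m$ lowers the oracle risk from order $d^{2/3}$ to order $d^{1/3}$.

*Remark 11.* The rate $s/(mn)$ of [1, Corollary 15] fails already for diagonal matrices with entries in $[1,2]$. There even the full data leave a squared error of order $d/n=s/n$. The proof of [1, Lemma 29] treats the residuals $y_i-a_i^\top\Sigma^*a_i$ as independent with variance $O(1/n)$. In fact they share the matrix $S$, and their variance can be of order $\nu^2$.

## V. Discussion

### A. Signal Strength

Corollary 7 gives the oracle rate when the nonzero entries exceed a large multiple of $\sqrt{v_\star L}$. This order is necessary. When $sLv_\star\le d$, the matrices used in Lemma 20 to prove the bound $csLv_\star$ have all nonzero entries of size at least $c\sqrt{v_\star L}$.

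### B. Limitations

For $c_0m_\star<m<C_0m_\star$, we only know that the risk lies between the two stated rates. The lower bounds concern Gaussian sensing vectors and the least favorable noise in Assumption 1. For $\sigma^2\le d^2/n$ they are proved without noise, so they hold for every noise law. The tuning uses $\mu_4$ and upper bounds on $s$, $\sigma$ and $\kappa$. We report no numerical experiments.

## VI. Conclusion

The accuracy of quadratic covariance sensing is governed by the ratio $m/m_\star$. When this ratio is small, penalized least squares is rate optimal. When it is large, the oracle rate for uncompressed data is attainable in polynomial time despite the noise.

## References

[1] W. Wang and Z. Zhao, "Optimal compressive covariance sensing via quadratic sampling based on nonconvex learning," manuscript.

[2] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, 2008.

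[3] Q. Wei and Z. Zhao, "Large covariance matrix estimation with oracle statistical rate via majorization-minimization," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[4] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] E. Abbasi, F. Salehi, and B. Hassibi, "Sparse covariance estimation from quadratic measurements: A precise analysis," in *Proc. IEEE ISIT*, 2019.

[6] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Ann. Statist.*, vol. 43, 2015.

[7] T. Vayer, E. Lasalle, R. Gribonval, and P. Gonçalves, "Compressive recovery of sparse precision matrices," arXiv:2311.04673.

[8] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[9] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," in *Proc. NeurIPS*, 2024.

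[10] D. T. Nguyen, Y. M. Lu, and S. Sen, "Quantitative universality of approximate message passing for rank-one quadratic sensing," arXiv:2610.05327.

[11] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[12] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," *Ann. Statist.*, vol. 46, 2018.

[13] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," arXiv:1712.09941.

[14] C. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Adv. Neural Inf. Process. Syst.*, vol. 13, 2001.

[15] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, 1989.

[16] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

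[17] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors," arXiv:1902.08582.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[20] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*. Birkhäuser, 2015.

[21] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[22] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

## Appendix A: Proof of the Contraction Property

### A. Technical Lemmata

Let $a$ be a sensing vector, $B$ a fixed symmetric matrix, and $Q_B=a^\top Ba-\operatorname{tr}B$. The Hanson–Wright inequality [18] and direct expansion give
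$$\|Q_B\|_{L_q}\le Cq\|B\|_F,\qquad \mathbb E[Q_Baa^\top]=2B+(\mu_4-3)\operatorname{diag}B. \tag{4}$$
In particular, $\mathbb EQ_B^2\ge\min\{2,\mu_4-1\}\|B\|_F^2$.

**Lemma 12.** *Let $F$ be a function of independent variables $V_1,\dots,V_M$, with $M\ge d$, and let $2\le p\le8\log d$. Suppose that for each $i$ there is $F_i$, not depending on $V_i$, such that*
$$\big\|(\mathbb E_{V_i}|F-F_i|^2)^{1/2}\big\|_{L_p}\le A/M,\qquad \|F-F_i\|_{L_p}\le p^2A/M.$$
*Then $\|F-\mathbb EF\|_{L_p}\le CA\sqrt{p/M}$. The same conclusion holds for $F=M^{-1}\sum_iV_i$ if $\|V_i\|_{L_q}\le Aq^2$ for all $q\ge2$.*

*Proof:* Let $\mathbb E_i$ denote conditioning on $V_1,\dots,V_i$. The martingale differences of $F$ are $D_i=(\mathbb E_i-\mathbb E_{i-1})(F-F_i)$. By [19, Theorem 4.1],
$$\Big\|\sum_iD_i\Big\|_{L_p}\le C\sqrt p\,\Big\|\Big(\sum_i\mathbb E_{i-1}|D_i|^2\Big)^{1/2}\Big\|_{L_p}+Cp\,\big\|\max_i|D_i|\big\|_{L_p}.$$
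By the Jensen and Minkowski inequalities, the right side is at most $CA\sqrt{p/M}+CAp^3M^{1/p-1}$. Finally, $p^{5/2}M^{1/p}\le C\sqrt M$, as one checks separately for $p\le4$ and $p>4$. For an average, take $F_i=F-V_i/M$. ∎

**Lemma 13.** *Suppose $\|H\|_{L_p}\le A\sqrt p$ for $2\le p\le8\log d$. If $0\le t\le\log d$ and $u\ge6A\sqrt{L+t}$, then $\mathbb E(|H|-u)_+^2\le4A^2e^{-t}s/d^2$.*

*Proof:* Take $p=2+2(L+t)$, so that $u\ge eA\sqrt p$. The expectation is at most $\mathbb E|H|^p/u^{p-2}\le A^2pe^{-2(L+t)}\le4A^2e^{-(L+t)}$. ∎

Let $\mathcal C$ be the cone of symmetric matrices with $\|\Delta\|_1\le13\sqrt s\|\Delta\|_F$.

**Lemma 14.** *There is a constant $\rho\in(0,1]$ with the following property. If $m\ge C_0sL$, then with probability at least $1-e^{-cm}$,*
$$\frac1m\sum_i(a_i^\top\Delta a_i)^2\ge\rho\|\Delta\|_F^2\quad\text{for all }\Delta\in\mathcal C.$$

*Proof:* Let $m'=\lfloor m/2\rfloor$ and $B_i=a_{2i-1}a_{2i-1}^\top-a_{2i}a_{2i}^\top$. Let $\mathcal C_1$ be the Frobenius unit sphere of $\mathcal C$. By (4) and the Paley–Zygmund inequality, there is a constant $b>0$ with $\mathbb P(|\langle B_i,\Delta\rangle|\ge2b)\ge b$ on $\mathcal C_1$.

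Put $W=(m')^{-1/2}\sum_i\epsilon_iB_i$ with independent random signs $\epsilon_i$. Mendelson's small-ball inequality [20, Proposition 5.1] states that, with probability at least $1-e^{-x^2/2}$,
$$\inf_{\mathcal C_1}\Big(\sum_i\langle B_i,\Delta\rangle^2\Big)^{1/2}\ge b^2\sqrt{m'}-2\,\mathbb E\sup_{\mathcal C_1}\langle W,\Delta\rangle-bx.$$
On $\mathcal C_1$ we have $\langle W,\Delta\rangle\le13u\sqrt s+\|(|W|-u)_+\|_F$. With $u=C\sqrt L$, Lemmas 12 and 13 bound the expected supremum by $C\sqrt{sL}$. Take $x=b\sqrt{m'}/2$ and use $\sum_i\langle B_i,\Delta\rangle^2\le2\sum_i(a_i^\top\Delta a_i)^2$. ∎

**Lemma 15.** *Let $\rho\le1$ and $\alpha_0\ge3/\rho$. Suppose $\langle\nabla\ell(\Sigma+\Delta)-\nabla\ell(\Sigma),\Delta\rangle\ge\rho\|\Delta\|_F^2$ on $\mathcal C$. Let $\Sigma^\circ\succ0$ vanish outside $\mathcal S$, and put $H_{jl}=|\nabla f(\Sigma^\circ)_{jl}|+\varepsilon$. Suppose that*
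$$b:=\|H_{\mathcal S}\|_F+\|(H-\lambda/4)_+\|_F+\|\Sigma^\circ-\Sigma^*\|_F\le\lambda\sqrt s.$$
*Then, for all $k\ge1$, we have $e_k\le3\lambda\sqrt s/\rho$ and $e_k\le(b+\lambda\sqrt{s_w})/\rho+e_{k-1}/3$.*

*Proof:* At stage $k$, let $g_k$ be the Frobenius norm of the matrix equal to $\Lambda$ on $\mathcal S$ and to $(\lambda/2-\Lambda)_+$ on $\bar{\mathcal S}$. Its entries are at most $\lambda$. Outside the weak entries, they vanish unless $|\widetilde\Sigma^{(k-1)}_{jl}-\Sigma^*_{jl}|\ge\alpha_0\lambda$. Hence
$$g_k\le\lambda\sqrt{s_w}+e_{k-1}/\alpha_0. \tag{5}$$
Also $g_1\le\lambda\sqrt s$, because $\mathcal S$ contains the diagonal.

Let $\Delta=\widetilde\Sigma^{(k)}-\Sigma^\circ$ and $Q=\langle\nabla f(\widetilde\Sigma^{(k)})-\nabla f(\Sigma^\circ),\Delta\rangle\ge0$. By (2),
$$Q\le\sum_{\mathcal S}(H_{jl}+\Lambda_{jl})|\Delta_{jl}|+\sum_{\bar{\mathcal S}}(H_{jl}-\Lambda_{jl})|\Delta_{jl}|.$$
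Entrywise, $H-\Lambda\le(H-\lambda/4)_++(\lambda/2-\Lambda)_+-\lambda/4$. With $b'=b-\|\Sigma^\circ-\Sigma^*\|_F$, it follows that
$$Q+\tfrac\lambda4\|\Delta_{\bar{\mathcal S}}\|_1\le(b'+g_k)\|\Delta\|_F.$$

Suppose $g_k\le2\lambda\sqrt s$. Then the last display shows that $\Delta\in\mathcal C$. Since the barrier is convex, $Q\ge\rho\|\Delta\|_F^2$, and so $e_k\le(b+g_k)/\rho\le3\lambda\sqrt s/\rho$. By (5), $g_{k+1}\le2\lambda\sqrt s$. Induction and (5) give both claims. ∎

### B. Proof of Theorem 6

By Bernstein's inequality, each entry of $S-\Sigma^*$ has $L_p$ norm at most $C\sqrt{p/n}$ for $2\le p\le8\log d$. So does $\delta_0=\operatorname{tr}(S-\Sigma^*)/d$. In each case we find $\Sigma^\circ$ and an event $\mathcal G$, with $\mathbb P(\mathcal G)\ge1-1/d$, such that
$$\|H_{jl}\mathbf 1_{\mathcal G}\|_{L_p}\le C\sqrt{pv},\qquad 2\le p\le8\log d. \tag{6}$$

In case (b), take $\Sigma^\circ=\Sigma^*$ and $\rho=1$. Then (6) follows from Proposition 5 and $\tau,\varepsilon\le\sqrt v$.

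In case (a), take $\Sigma^\circ=\Sigma^*+\delta_0I$, so that $E=S-\Sigma^\circ$ is traceless. Let $\mathcal G$ be the event on which the conclusion of Lemma 14 holds and
$$|\delta_0|\le\frac1{2\kappa},\qquad\|S-\Sigma^*\|\le C\big(\sqrt{d/n}+d/n\big).$$
These two bounds fail with probabilities at most $2e^{-cn}$ and $2e^{-d}$ [18, Theorem 4.6.1].

On $\mathcal G$ we have $\|E\|_F\le\|S-\Sigma^*\|_F\le Cd/\sqrt n$; for $n<d$, use $\operatorname{rank}S\le n$. Now
$$-\nabla\ell_1(\Sigma^\circ)=\frac1m\sum_i(a_i^\top Ea_i+\eta_i)a_ia_i^\top .$$
Condition on data satisfying the two bounds above. By (4), the mean of this matrix is $2E+(\mu_4-3)\operatorname{diag}E$, and each entry of a summand has $L_q$ norm at most $C\nu q^2$. Lemma 12 and $\|(\Sigma^\circ)^{-1}\|\le2\kappa$ give (6).

It remains to bound $b$. Apply Markov's inequality with $p=2t$ to its first and third terms, and Lemma 13 to the second. With probability at least $1-4e^{-t}$, the event $\mathcal G$ holds and $b\le C\sqrt{svt}\le\lambda\sqrt s$. Lemma 15 completes the proof. ∎

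## Appendix B: Proof of the Entrywise Reconstruction

Put $\theta=m_\star/M$ and $A=\nu n/d\ge1$. Then $\theta$ is small, $M\ge nd$, and
$$A^2/M=\theta/d,\qquad An/M\le\sqrt{\theta/d}. \tag{7}$$

The whitened $d\times n$ data matrix has independent entries. By [18, Theorem 4.6.1], its squared singular values lie in $[d/2,2d]$ with probability at least $1-2e^{-cd}$. Also, $\max_jS_{jj}\le2\kappa$ with probability at least $1-2de^{-cn}$. We condition on data with both properties.

Then $S$ has $n$ nonzero eigenvalues, all in $[d/(2\kappa n),2\kappa d/n]$. Hence $\|S\|_F\le C\nu$, and the columns satisfy $\|S_{\cdot j}\|^2\le Cd/n$. By (4), for unit vectors $u,u'$,
$$\mathbb EZ_i=S,\qquad\|\xi_i\|_{L_q}\le Cq\nu,\qquad\|u^\top\mathcal D(aa^\top)u'\|_{L_q}\le Cq. \tag{8}$$

### A. A Spectral Bound

**Lemma 16.** *Let $P$ be a fixed $d\times k$ matrix with orthonormal columns. Let the weights $w_i$ be as in Algorithm 1, or all equal to $1$. For $h\ge\max\{k,2\}$ and $T=\nu\sqrt{M/h}$,*
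$$\Big\|P^\top\Big(\frac1M\sum_{i=1}^Mw_iZ_i\mathbf 1\{|\xi_i|\le T\}-S\Big)P\Big\|_{L_h}\le C\nu\sqrt{h/M}.$$
*If $k\le n+1$ and $2\le q\le\log^3d$, the same matrix without truncation has $L_q$ norm at most $C\nu\sqrt{(n+q)/M}$.*

*Proof:* Fix real unit vectors $u,u'$ and let $V=w_iu^\top Z_iu'\mathbf 1\{|\xi_i|\le T\}$. By (8) and the Cauchy–Schwarz inequality,
$$|\mathbb EV-u^\top Su'|\le C\nu^2/T,\qquad\mathbb E|V|^j\le j!\,C^j\nu^2T^{j-2}\quad(j\ge2).$$
Bernstein's inequality bounds the $L_h$ error of the average by $C(\nu\sqrt{h/M}+Th/M+\nu^2/T)$. Taking the maximum over at most $81^k$ pairs from a $1/4$-net costs a factor $C\cdot81^{k/h}\le C$.

For the second claim, take $h=n+q\le2\sqrt M$. By Hölder's inequality, the discarded part has $L_q$ norm at most $C\nu dq^2\exp(-cM^{1/4}/q)$. Since $M\ge d$, this is at most $C\nu/\sqrt M$. ∎

### B. Proof of Proposition 5

*Step 1: the subspace.* Apply Lemma 16 with $k=h=d$. With probability at least $1-e^{-d}$, the matrix in step 2 of Algorithm 1 is within $C\sqrt\theta\,d/n\le d/(8\kappa n)$ of $S$. This event and the two data properties define $\mathcal G$. From now on we also condition on $U$.

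By Weyl's inequality, $B=U^\top SU$ has spectrum in $[d/(4\kappa n),2\kappa d/n]$. Thus $R=I-\gamma B$ satisfies $\|R\|\le1-1/(8\kappa^2)$.

*Step 2: fluctuation of $\Gamma$.* Relabel $I_2$ as $\{1,\dots,M\}$. Let $Y_i=w_i(I-\gamma U^\top Z_iU)$ and $R_i=\widehat R-Y_i/M$. For fixed complex unit vectors and $q\ge2$, (8) and Minkowski's inequality give
$$\|u^\top Y_iu'\|_{L_q}\le Cq^2A,\quad\|Y_iu\|_{L_q}\le Cq^2A\sqrt n,\quad\|Y_i\|_{L_q}\le Cq^2An. \tag{9}$$
Set $\varrho=1-1/(16\kappa^2)$. Since $\theta$ is small and $d$ is large, Lemma 16, (7) and (9) imply
$$\|\widehat R\|_{L_q}\le\varrho,\qquad\|R_i\|_{L_q}\le\varrho\qquad(q\le\log^3d). \tag{10}$$
This range covers all the moments used below, because $pJ=O(\log^2d)$. In particular, $\|\Gamma\|_{L_p}\le C\gamma$.

Expand $\widehat R^j$ and group the products by the first and last occurrence of $Y_i$. This gives $\widehat R^j=R_i^j+\Phi_j+\Psi_j$, where
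$$\Phi_j=\frac1M\sum_{a+b=j-1}R_i^aY_iR_i^b,\qquad\Psi_j=\frac1{M^2}\sum_{a+b+c=j-2}R_i^aY_i\widehat R^bY_iR_i^c .$$
The matrix $Y_i$ is symmetric and independent of $R_i$. Hence (9), (10) and Hölder's inequality give
$$\big\|(\mathbb E_{Y_i}|u^\top\Phi_ju'|^2)^{1/2}\big\|_{L_p}\le Cj\varrho^j\frac AM,\qquad\|u^\top\Phi_ju'\|_{L_p}\le Cp^2j\varrho^j\frac AM,$$
$$\|u^\top\Psi_ju'\|_{L_p}\le Cp^4j^2\varrho^j\frac{A^2n}{M^2}\le Cj^2\varrho^j\frac AM .$$
Sum over $j\le J$ and apply Lemma 12. The variable $u^\top\sum_j\widehat R^ju'$ deviates from its mean by at most $C\sqrt{p\theta/d}$ in $L_p$.

*Step 3: bias of $\Gamma$.* By exchangeability and the expansion with $i=1$,
$$\mathbb E\widehat R^{j+1}=\mathbb E[Y_1\widehat R^j]=R\,\mathbb ER_1^j+\mathbb E[Y_1\Phi_j]+\mathbb E[Y_1\Psi_j].$$
The middle term vanishes because $\mathbb Ew_1^2=0$. Each summand of $u^\top Y_1\Psi_ju'$ is bounded by
$$M^{-2}\|Y_1u\|\,\|R_1\|^a\,\|Y_1\|\,\|\widehat R\|^b\,\|Y_1R_1^cu'\|.$$
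So the last term has norm at most $Cj^2\varrho^jA^3n^2/M^2\le Cj^2\varrho^j\sqrt{\theta/d}$, by (7). By Step 2, replacing $\mathbb ER_1^j$ with $\mathbb E\widehat R^j$ costs no more than this.

Summing over $0\le j\le J$ and using $\varrho^J\le1/d$ gives
$$\Big\|(I-R)\sum_{j=0}^J\mathbb E\widehat R^j-I\Big\|\le C\sqrt{\theta/d}+1/d.$$
Since $I-R=\gamma B$ has a bounded inverse, we obtain for real unit vectors
$$\|u^\top(\Gamma-B^{-1})u'\|_{L_p}\le C\gamma\big(\sqrt{p\theta/d}+1/d\big). \tag{11}$$

*Step 4: the product.* Let $\Pi=U\Gamma U^\top$ and $W_k=\bar Z_k-S$. By (1),
$$\bar Z_3\Pi\bar Z_4-S=SU(\Gamma-B^{-1})U^\top S+W_3\Pi S+\bar Z_3\Pi W_4 .$$
By (11) and $\gamma\|S_{\cdot j}\|\|S_{\cdot l}\|\le C$, each entry of the first term has $L_p$ norm at most $C(\sqrt{p\theta/d}+1/d)$.

For the other two terms, note that $\Gamma,W_3,W_4$ are independent. Apply Lemma 16 to the span of $U$ and the $j$th coordinate vector. Since $p\le n$, this gives $\|U^\top(\bar Z_3)_{\cdot j}\|_{L_p}\le C\sqrt{d/n}$. Therefore $\Pi S_{\cdot l}$ and $\Pi(\bar Z_3)_{\cdot j}$ have $L_p$ norm at most $C\sqrt{n/d}$.

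Condition on the relevant vector and apply Lemma 12 to the remaining factor, $W_3$ or $W_4$. Each entry has $L_p$ norm at most
$$C\nu\sqrt{p/M}\,\sqrt{n/d}=C\sqrt{p\theta/n}.$$
Symmetrization preserves these bounds. ∎

## Appendix C: Proof of Minimax Optimality

Here the data and sensing vectors are Gaussian. Let $\mathcal K=\{\Sigma:\operatorname{tr}\Sigma=d,\ \|\Sigma-I\|\le1/2\}$. We first bound what the measurements reveal about a batch of $r$ observations. Summing over batches bounds the Fisher information, and Fano's inequality then bounds the risk.

### A. A Second-Moment Estimate

Fix a real $N\ge0$ and put $\alpha=(r+N)/2$. For $X\in\mathbb R^{d\times r}$, consider the measurement
$$t=\tfrac12\big(\|X^\top a\|^2/d+\chi^2_N\big). \tag{12}$$
For $N>0$, let $p(t\mid X,a)$ be the lower semicontinuous version of its density. For a pair $X,X'$, define
$$p(t,t')=\mathbb E_a[p(t\mid X,a)\,p(t'\mid X',a)],\qquad G=[X,X']^\top[X,X']/d,$$
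$$F=G-I,\qquad\beta=\|F\|_F^2+(\operatorname{tr}F)^2 .$$
Let $g$ be the Gamma$(\alpha)$ density, and put
$$w(t)=2(\alpha-1)\int_{-1/10}^{1/10}(1-2u)^{\alpha-2}e^{2ut}\,du .$$
A change of variables shows that $w(t)g(t)$ is the probability that a Gamma$(\alpha-1)$ variable lies in $[4t/5,6t/5]$. By Gamma concentration and Stirling's formula, for large $\alpha$ and $|t-\alpha|\le\alpha/10$,
$$w(t)g(t)\ge1-Ce^{-c\alpha},\qquad g(t)\ge c\alpha^{-1/2}e^{-(t-\alpha)^2/\alpha}. \tag{13}$$

**Lemma 17.** *Let $N>0$, let $\alpha$ exceed a sufficiently large constant, and let $0\prec G\preceq2.2I$. Then*
$$\int p(t,t)\,dt\le C\alpha^{-1/2}(\det G)^{-1/(4\alpha)}. \tag{14}$$
*If moreover $\beta\le\alpha/4$, then*
$$\int p(t,t)w(t)\,dt\le1+2\beta/\alpha+Ce^{-c\alpha}. \tag{15}$$

*Proof:* For $\zeta=u+\mathrm i\omega$ with $|u|\le1/10$, let $\mathcal M(\zeta)=\iint p(t,t')e^{\zeta t+\bar\zeta t'}dt\,dt'$. Put $D_\zeta=\operatorname{diag}(\zeta I_r,\bar\zeta I_r)$. Gaussian integration gives
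$$|\mathcal M(\zeta)|=|1-\zeta|^{-N}|\det(I-D_\zeta G)|^{-1/2}.$$
Let $z=\zeta/(1-\zeta)$ and $G_u=G(I-uG)^{-1}$. Let $b_j$ be the eigenvalues of $G_u^{1/2}\operatorname{diag}(I_r,-I_r)G_u^{1/2}$. Factoring the determinant in two ways gives
$$|\mathcal M(\zeta)|=|1-\zeta|^{-2\alpha}|\det(I-D_zF)|^{-1/2}, \tag{16}$$
$$|\mathcal M(\zeta)|=\mathcal M(u)\Big(1+\frac{\omega^2}{(1-u)^2}\Big)^{-N/2}\prod_{j=1}^{2r}(1+\omega^2b_j^2)^{-1/4}. \tag{17}$$

The function $x\mapsto\int p(t+x/2,t-x/2)e^{2ut}dt$ has Fourier transform $\mathcal M(u+\mathrm i\omega)$. It is lower semicontinuous by Fatou's lemma, so the almost-everywhere bound from Fourier inversion also holds at $x=0$:
$$\int p(t,t)e^{2ut}dt\le\frac1{2\pi}\int|\mathcal M(u+\mathrm i\omega)|\,d\omega. \tag{18}$$

At $u=0$, the exponents in (17) sum to $-\alpha$, and $\prod_j|b_j|=\det G$. Convexity of $x\mapsto\log(1+e^x)$ gives $|\mathcal M(\mathrm i\omega)|\le(1+\omega^2(\det G)^{1/(2\alpha)})^{-\alpha}$. This proves (14).

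By (18), the left side of (15) is at most
$$\frac{\alpha-1}\pi\int_{-1/10}^{1/10}\int_{\mathbb R}(1-2u)^{\alpha-2}|\mathcal M(\zeta)|\,d\omega\,du .$$

*The region $|\omega|\le1/10$.* Here $|z|\le1/6$ and $\|F\|\le1.2$. The series for $\log\det$ gives
$$|\det(I-D_zF)|^{-1/2}\le\exp\big(\tfrac12\operatorname{Re}z\operatorname{tr}F+\tfrac12|z|^2\|F\|_F^2\big). \tag{19}$$
The map $\zeta\mapsto z$ has Jacobian $|1-\zeta|^{-4}$, and $1-|z|^2=(1-2u)/|1-\zeta|^2$. By (16), the region therefore contributes at most the mean of the right side of (19) under the probability density $\frac{\alpha-1}\pi(1-|z|^2)^{\alpha-2}$ on the unit disc.

This density is even, and under it $\mathbb E|z|^{2k}\le k!/\alpha^k$. Using $\cosh x\le e^{x^2/2}$, the contribution is at most
$$\mathbb Ee^{\beta|z|^2}\le(1-\beta/\alpha)^{-1}\le1+2\beta/\alpha.$$

*The region $|\omega|>1/10$.* At most $4\beta$ eigenvalues of $G$ are below $1/2$, so at most $4\beta$ eigenvalues of $G_u$ are below $1/3$. By the rank inequality for singular values, at most $8\beta$ of the $|b_j|$ are below $1/3$. Thus (17) gives $|\mathcal M(\zeta)|\le\mathcal M(u)(1+\omega^2/9)^{-\alpha/2}$.

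Moreover, (16) and (19) at the real point $z=u/(1-u)$ give
$$(1-2u)^\alpha\mathcal M(u)\le\exp\big(-\alpha z^2+\tfrac12|z|\sqrt\beta+\tfrac12\beta z^2\big)\le C.$$
This region therefore contributes at most $Ce^{-c\alpha}$. ∎

**Lemma 18.** *There is an absolute constant $c_1>0$ with the following property. Let $X$ have $r$ independent $N(0,\Sigma)$ columns, where $\Sigma\in\mathcal K$. Let $D=(a_i,t_i)_{i\le m}$ consist of measurements (12) that are independent given $X$. If $r\le c_1d$, $\alpha\ge(\log d)/c_1$ and $m\le c_1\alpha d$, then*
$$\mathbb E\big\|\mathbb E[XX^\top\mid D]\big\|_F^2\le Cr^2d .$$

*Proof:* The left side increases with $m$, so assume $m=\lfloor c_1\alpha d\rfloor\ge d$. It is also the supremum of $2\mathbb E\langle XX^\top,\phi(D)\rangle-\mathbb E\|\phi(D)\|_F^2$ over bounded continuous $\phi$. Hence it is lower semicontinuous as $N\downarrow0$, and we may assume $N>0$.

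Given $D$, draw $X'$ from the posterior of $X$, independently of $X$. Let $\mathbb P$ be the joint law of $(X,X',D)$. Let $\mathbb P_0$ be the law of two independent copies of $X$. With $V=\|X^\top X'\|_F^2/d$, the claim is that $\mathbb EV\le Cr^2$.

*Step 1: typical events.* Put $E_X=X^\top X/d-I$ and $H_X=d(\|E_X\|_F^2+2(\operatorname{tr}E_X)^2)$. Then
$$\mathbb EH_X\le Cr^2,\qquad d\beta\le2V+H_X+H_{X'}. \tag{20}$$
Call $X$ *regular* if $\|E_X\|\le1/10$ and $|\operatorname{tr}E_X|\le\sqrt r/10$. By Bernstein's inequality and a net argument, this fails with probability at most $Ce^{-cd}$. A regular $X$ has $H_X\le\alpha d/16$, and a regular pair has $G\preceq2.2I$.

Under $\mathbb P_0$, given a regular $X$, the variable $V$ is a Gaussian quadratic form with $r^2$ eigenvalues, each at most $3$. Thus
$$\mathbb E_0\big[e^{V/12};\ X\text{ regular}\big]\le e^{r^2}. \tag{21}$$

Let $\mathcal T$ be the event that $\max_i|t_i-\alpha|\le\alpha/10$ and $\sum_i(t_i-\alpha)^2\le Cm\alpha$. Given a regular $X$, the $t_i$ are independent, with
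$$\mathbb P(|t_i-\alpha|>\alpha/10\mid X)\le2e^{-c\alpha},\qquad\mathbb E[(t_i-\alpha)^8\mid X]\le C\alpha^4.$$
A union bound and a fourth-moment bound show that $\mathcal T$ fails with conditional probability at most $2me^{-c\alpha}+Cm^{-2}\le Cd^{-2}$.

*Step 2: change of measure.* Let $p(\mathbf t\mid\mathbf a)$ be the density of $(t_i)$ given $(a_i)$. Relative to $\mathbb P_0$, the law of $(a_i)$ and Lebesgue measure, $\mathbb P$ has density
$$\frac{\prod_ip(t_i\mid X,a_i)\,p(t_i\mid X',a_i)}{p(\mathbf t\mid\mathbf a)} .$$
For $x\ge0$, the event $p(\mathbf t\mid\mathbf a)<e^{-x}\prod_ig(t_i)$ has probability at most $e^{-x}$. On $\mathcal T$, (13) bounds $1/\prod_ig(t_i)$ both by $C\prod_iw(t_i)$ and by $(C\sqrt\alpha)^m$. Hence, for any set $\mathcal E$ of regular pairs,
$$\mathbb P(\mathcal E\cap\mathcal T)\le e^{-x}+Ce^x\,\mathbb E_0\Big[\mathbf 1_{\mathcal E}\min\Big\{\int p(t,t)w(t)\,dt,\ C\sqrt\alpha\int p(t,t)\,dt\Big\}^m\Big]. \tag{22}$$

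*Step 3: regular pairs with $\beta>\alpha/4$.* By (20), these pairs have $V\ge\alpha d/16$. By (21) and $r^2\le2c_1\alpha d$, their $\mathbb P_0$-probability is at most $e^{-\alpha d/200}$.

Since $\Sigma\succeq I/2$, Bartlett's decomposition bounds $\det G$ from below, under $\mathbb P_0$, by a product of independent variables $\chi^2_{d-j}/(2d)$ with $0\le j<2r$. For $k\ge d/2$ and $0\le b\le d/8$,
$$\mathbb E(\chi_k^2)^{-b}=2^{-b}\,\Gamma(k/2-b)/\Gamma(k/2)\le(C/d)^b.$$
Since $r\le2\alpha$, it follows that $\mathbb E_0(\det G)^{-m/(2\alpha)}\le C^m$.

Now use (22) with $x=d$, together with (14) and the Cauchy–Schwarz inequality. For small $c_1$, these pairs occur together with $\mathcal T$ with probability at most
$$e^{-d}+e^dC^me^{-\alpha d/400}\le2e^{-d}.$$

*Step 4: regular pairs with $\beta\le\alpha/4$.* Let $\mathcal E_x$ be the set of such pairs with $V\ge H_X+H_{X'}+24(r^2+2x)$. On $\mathcal E_x$, (15) and (20) bound the $m$th power in (22) by $Ce^{6c_1V}\le Ce^{V/24}$. By (21),
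$$\mathbb P(\mathcal E_x\cap\mathcal T)\le e^{-x}+Ce^xe^{-r^2-2x}e^{r^2}\le Ce^{-x}.$$
Integrating in $x$ and using (20), this part contributes at most $Cr^2$ to $\mathbb EV$.

All remaining outcomes have total probability at most $Cd^{-2}$. Since $\mathbb EV^2\le\mathbb E\|X\|_F^8/d^2\le Cr^4d^2$, they also contribute at most $Cr^2$. ∎

### B. Fisher Information

Fix a noise law, and let $P_\Sigma$ be the law of $(a_i,y_i)_{i\le m}$. The density $\phi_\Sigma=dP_\Sigma/dP_I$ is a conditional expectation of the Gaussian likelihood ratio. It is therefore positive and smooth in $\Sigma$. Its score is the conditional expectation of the full-data score $\frac n2\Sigma^{-1}(S-\Sigma)\Sigma^{-1}$. Put
$$\mathcal I(\Sigma)=\mathbb E_\Sigma\|\nabla_\Sigma\log\phi_\Sigma\|_F^2 .$$
Revealing more variables can only increase $\mathcal I$. Revealing the data gives
$$\mathcal I(\Sigma)\le Cnd^2\quad\text{on }\mathcal K. \tag{23}$$

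**Lemma 19.** *If $d\log d\le m\le c_0m_\star$, then some noise law in Assumption 1 gives $\mathcal I(\Sigma)\le Cd^2(1+m/\nu^2)$ on $\mathcal K$.*

*Proof:* Let $h=cn\sigma^2/d^2$ if this is at least $1$, and let $h=0$ otherwise. Then $1+h\asymp n\nu^2/d^2$. For small $c<1$, the noise $\eta=(d/n)(\chi^2_{nh}-nh)$ satisfies Assumption 1. Set
$$r=\Big\lceil\frac{2m}{c_1d(1+h)}\Big\rceil,$$
which is at most $n$ because $m\le c_0m_\star$. Split the data into batches $X_l$ of sizes $r_l\in[r,2r)$.

For each batch, reveal the measurements (12) with $N=r_lh$, using the common sensing vectors and independent noises. These determine the observations, because
$$y_i=\frac{2d}{n}\sum_lt_i^{(l)}-dh.$$
Given the sensing vectors, the batches are independent and their scores are centered. Their informations therefore add.

Each batch has $\alpha=r_l(1+h)/2\ge m/(c_1d)\ge(\log d)/c_1$. If $2r\le c_1d$, Lemma 18 gives $\mathcal I\le C\sum_lr_l^2d\le Cnrd$. Otherwise (23) gives the same bound. In both cases,
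$$\mathcal I(\Sigma)\le C(nd+d^2m/\nu^2).$$
This proves the lemma unless $n>d$ and $\nu^2>dm/n$.

In that remaining case $\sigma^2\ge\nu^2/2$, and we use $N(0,\sigma^2)$ noise instead. Write $S=\Sigma^{1/2}W\Sigma^{1/2}$ and reveal $W$, whose law does not depend on $\Sigma$. In a symmetric direction $B$ with $\|B\|_F=1$, the derivative of $S$ satisfies $\|\dot S\|_F\le C\|W\|$ and $\operatorname{tr}\dot S=\langle B,W\rangle$. The information in that direction is
$$m\sigma^{-2}\,\mathbb E\big[2\|\dot S\|_F^2+(\operatorname{tr}\dot S)^2\big].$$
Since $n>d$, we have $\mathbb E\|W\|^2\le C$. Summing over an orthonormal basis gives $\mathcal I\le Cd^2m/\sigma^2$. ∎

### C. From Information to Risk

**Lemma 20.** *Let $s\ge2d$, and suppose $\mathcal I\le d^2/\bar v$ on $\mathcal K$ for some admissible noise law. Then $\mathfrak R\ge c\min\{d,sL\bar v\}$ and $\mathfrak R^O\ge c\min\{d,s\bar v\}$.*

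*Proof:*

*Step 1: one orbit.* Let $\Sigma\in\mathcal K$ with $\|\Sigma-I\|\le\delta$. Let $\bar P$ be the average of $P_{O\Sigma O^\top}$ over Haar-distributed $O\in SO(d)$. Haar measure satisfies the log-Sobolev inequality
$$\operatorname{Ent}(\phi)\le\frac Cd\,\mathbb E\big[\phi\,\|\nabla\log\phi\|^2\big]$$
in the Hilbert–Schmidt metric [21, Theorem 5.16].

Apply it to $O\mapsto\phi_{O\Sigma O^\top}$ and integrate under $P_I$. The map $O\mapsto O\Sigma O^\top$ is $2\delta$-Lipschitz, so the average of $\mathrm{KL}(P_{O\Sigma O^\top}\|\bar P)$ is at most $Cd\delta^2/\bar v$. Rotating the sensing vectors shows that this divergence does not depend on $O$. Hence
$$\mathrm{KL}(P_{\Sigma'}\|\bar P)\le Cd\delta^2/\bar v\quad\text{for every $\Sigma'$ with the spectrum of }\Sigma. \tag{24}$$
Also, differentiating $\sqrt{\phi_\Sigma}$ along a segment in $\mathcal K$ gives
$$\mathrm{TV}(P_\Sigma,P_{\Sigma'})\le d\,\bar v^{-1/2}\|\Sigma-\Sigma'\|_F . \tag{25}$$

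*Step 2: packings.* Let $q=\min\{\lfloor s/d\rfloor-1,\lfloor d/100\rfloor\}$, and replace $q$ by $1$ if $q<100$. Put $k=\lfloor d/(2q)\rfloor\ge50$. Then $qk\ge d/3$, $q^2k\asymp s$ and $\log(k/12)\asymp L$.

For $\delta\le1/2$ and a $qk\times qk$ matrix $B$ with $\|B\|\le1$, set
$$\Sigma_B=I+\delta\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\in\mathcal K,$$
padding the second term with zeros. If $B$ has at most $q^2k$ nonzero entries, then $\Sigma_B$ has at most $s$.

For $\mathfrak R^O$, let $B$ be block diagonal with $k$ independent Haar blocks in $O(q)$. All the $\Sigma_B$ have the same spectrum, and their supports lie in one set of at most $s$ entries.

The trace of a Haar block is sub-Gaussian with an absolute constant. Indeed, if $O$ is the polar factor of a standard Gaussian matrix $Z$, then $\mathbb E[Z\mid O]=c_q\sqrt q\,O$ with $c_q\ge c$, and Jensen's inequality applies. Consequently, for any fixed $B_0$ of this form,
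$$\mathbb P(\|B-B_0\|_F^2\le qk)\le e^{-cq^2k}.$$
A maximal separated set thus has at least $e^{cs}$ members.

For $\mathfrak R$, consider $q\times q$ arrays of $k\times k$ permutation matrices. A uniformly random array contains $j$ specified ones with probability at most $(k!)^{-j/k}\le(3/k)^j$. So it shares at least half of its ones with a fixed array with probability at most $(12/k)^{q^2k/2}$. Hence there are at least $(k/12)^{q^2k/2}$ arrays that pairwise share fewer than half.

Each array is a $q$-regular bipartite graph. For $q\ge2$, such a graph has a signing of norm at most $2\sqrt{q-1}$ [22]; for $q=1$ the norm is $1$. Divide the signed array by $2\sqrt q$ to obtain $B$.

If $q=1$, these matrices have a common spectrum. If $q\ge100$, the logarithm of their number is at least $\frac16dq\log(d/(36q))\ge8d\log d$. Recording the ordered eigenvalues of $\Sigma_B$ to precision $\delta d^{-3}$ produces at most $d^{4d}$ classes, and we keep the largest class.

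In both problems we now have a family of at least $e^{c\mathcal N}$ matrices, where $\mathcal N=s$ for $\mathfrak R^O$ and $\mathcal N=sL$ for $\mathfrak R$. Their pairwise squared distances are at least $c\delta^2d$, and their spectra agree to within $\delta d^{-3}$.

*Step 3: testing.* Take $\delta^2=\min\{1/4,c'\bar v\mathcal N/d\}$ with a small constant $c'$. Give every member the spectrum of one fixed member, keeping its eigenvectors. By (25) and $\mathcal N\le d^2$, this changes each law by at most $1/d$ in total variation.

By (24) and Fano's inequality, every test among the modified laws has average error at least $1/2$. Every test among the original laws therefore has average error above $1/4$. Applying this to the nearest-neighbor test built from an estimator shows that the risk is at least $c\delta^2d\ge c\min\{d,\mathcal N\bar v\}$. ∎

### D. Proof of Theorem 10

For the lower bounds, (23) allows $\bar v\asymp1/n$ in Lemma 20 for every $m$. If $m\le c_0m_\star$, Lemma 19 also allows $\bar v\asymp\min\{1,\nu^2/m\}$. Since $s\ge d$, the larger of the two resulting bounds has the stated order.

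For the upper bounds, the constant estimator $I$ has squared error at most $\kappa^2d$. Next, apply Theorem 6 with $t=3$ and $\lambda=C_0\sqrt{v(L+3)}$. Use case (b) if $m\ge C_0m_\star$ and $n\le c_0d$, and case (a) otherwise. If $m\ge C_0m_\star$ and $n>c_0d$, then $\nu^2/m\le d/n^2\le C/n$. Thus $v\le Cv_\star$ in every case, and $\mathfrak R\le CsLv_\star$.

Finally, suppose the support is known to lie in a symmetric set $T$ with $|T|\le s$. Minimize $f$ over the positive definite matrices supported on $T$. The difference $\Delta$ between the minimizer and $\Sigma^\circ$ lies in $\mathcal C$, and first-order optimality gives $\rho\|\Delta\|_F\le\|H_T\|_F$. By (6) and Markov's inequality, the squared error is at most $Csv_\star$ with probability at least $3/4$. Hence $\mathfrak R^O\le Csv_\star$. ∎
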